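# NO TWO STATES CAN BE MERGED: THE SIZE OF EQUILIBRIUM-PRESERVING ABSTRACTIONS OF MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many abstract states does an equilibrium need? For one agent, and for two players with opposed interests, the number is bounded in terms of the actions, the discount factor and the accuracy, however large the game. We show that this fails completely for general-sum games, and we identify what restores it. There are two-player games with 32 actions, a unique Markov perfect equilibrium and arbitrarily many states in which no two states can be merged. For every partition other than the identity and every weighting, every equilibrium of the abstract game lifts to a profile with a constant equilibrium gap. Soft abstractions, which may spread a state over several abstract states, still need linearly many states if all of their equilibria must lift, even when error is averaged over initial states. Softness and equilibrium-relativity together always suffice. Every $N$-player game has a slightly blurred partition, of size independent of the number of states, whose abstract game has an exact equilibrium that lifts to an $\varepsilon$-equilibrium. The exponent of the size is the sum of the players' numbers of actions.

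## 1 INTRODUCTION

To abstract a game is to merge states, solve the smaller game, and play its solution in the original one. For a single agent this can always be made to work. Rounding the optimal action values gives a partition whose size does not depend on the number of states, and every optimal abstract policy is then nearly optimal. This is the *extreme state aggregation* of Hutter (2016). Rounding minimax action values does the same for two-player zero-sum games, by Theorem 1 of Ishibashi et al. (2025).

A general-sum game has no canonical values to round. STRATA (Anonymous, 2027) therefore compares states relative to the equilibrium being played. That equilibrium depends on the partition, so the object sought is a joint fixed point of the two. The identity partition is always one. STRATA leaves open how coarse a fixed point can be, and it separates its criteria only from those that compare states joint action by joint action.

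Counting suggests that small fixed points always exist. At any one equilibrium, policies and action values lie in a bounded set of fixed dimension, so almost every state of a large game has a near twin. But merging twins changes the game, and re-solving it can separate them again. We show that there may be no way out of this process short of keeping every state.

**Contributions.** (1) We construct two-player games in which every nontrivial partition fails, whatever criterion produced it, whatever its weights, and whichever abstract equilibrium is selected (Theorem 1). Extreme state aggregation thus has no general-sum analogue, and the coarsest fixed point can be the identity (Corollary 4). (2) We separate profile-relativity from every guarantee that holds for all abstract equilibria. Two states suffice losslessly in a game where any such guarantee needs a third of all states, even with soft abstractions (Theorem 2). (3) We prove that every general-sum game has a bounded equilibrium-relative abstraction once each state may leave its class with a small probability (Theorem 3). The worst-case cost of making that probability small is polynomial, from above and from below (§4).

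## 2 PRELIMINARIES

A Markov game $G$ has $N$ players, finite sets $\mathcal S$ and $\mathcal A_i$, rewards $r_i$, a kernel $P$ and a discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$, $A=\max_i|\mathcal A_i|$ and $D=\sum_i|\mathcal A_i|$. Profiles are stationary, and players randomize independently. We write $V_i^\pi$ for values, and $V_i^\star(\cdot|\pi_{-i})$ and $Q_i^\star(\cdot,\cdot|\pi_{-i})$ for best-response values.

A profile is an **$\varepsilon$-MPE** (Markov perfect equilibrium) if $V_i^\star(s|\pi_{-i})-V_i^\pi(s)\le\varepsilon$ for all $i$ and $s$. An MPE is a $0$-MPE, and every finite discounted game has one (Fink, 1964). The exploitability $\mathrm{EXP}(\pi)$ is the same difference, summed over players and averaged over a uniform initial state.

A **soft abstraction** consists of a finite set $\mathcal Z$, distributions $\phi(\cdot|s)$ on $\mathcal Z$, and weight distributions $w(\cdot|z)$ on $\mathcal S$, with $w(s|z)>0$ only if $\phi(z|s)>0$. Its abstract game $\hat G_\phi$ has

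$$\hat r_i(z,a)=\sum_s w(s|z)\,r_i(s,a),\qquad \hat P(z'|z,a)=\sum_{s,s'}w(s|z)\,P(s'|s,a)\,\phi(z'|s').$$

The **lift** of an abstract profile $\hat\pi$ is $\pi_i(\cdot|s)=\sum_z\phi(z|s)\hat\pi_i(\cdot|z)$. It uses no correlation device.

When every $\phi(\cdot|s)$ is a point mass, the abstraction is a **partition**, and these are the usual definitions. A **$\delta$-blur** of a partition $\psi$ keeps its abstract states and weights and has $\phi(\psi(s)|s)\ge1-\delta$ for all $s$.

STRATA's value-level distortion (its criterion D2) is

$$\varepsilon_Q(\psi;\pi)=\max_{i,\,a_i,\,\psi(s)=\psi(s')}\big|Q_i^\star(s,a_i|\pi_{-i})-Q_i^\star(s',a_i|\pi_{-i})\big|.$$

A **joint fixed point** at tolerance $\varepsilon$ is a partition together with an MPE of its abstract game whose lift has $\varepsilon_Q\le\varepsilon$.

## 3 THE NUMBER OF ABSTRACT STATES AN EQUILIBRIUM NEEDS

**Two axes.** An abstraction is either a partition or soft. Its guarantee covers either every abstract equilibrium, as with profile-independent criteria, or one selected equilibrium, as with profile-relative ones. Table 1 gives the worst case of each combination.

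Table 1: Abstract states needed in general-sum games for lifts to be $\varepsilon$-MPE, with $N\ge2$, $A\ge32$, $\gamma$ and a small $\varepsilon$ fixed. For one agent and for two-player zero-sum games, all four entries are $O(1)$.

| | partition | soft |
|---|---|---|
| every abstract MPE lifts | $\lvert\mathcal S\rvert$ (Thm. 1) | $\ge\lvert\mathcal S\rvert/3$ (Thm. 2) |
| some abstract MPE lifts | $\lvert\mathcal S\rvert$ (Thm. 1) | $O(1)$ (Thm. 3) |

**Theorem 1 (No two states can be merged).** *Let $\gamma\in(0,1)$ and $n\ge4$, and put $\varepsilon_0=10^{-6}\gamma$ and $\eta_n=10^{-11}\gamma n^{-6}$. There is a two-player game $L_n$ with $n+1$ states, 32 actions per player, rewards in $[-5,5]$ and a unique MPE, with the following property. For every partition other than the identity and every weighting, no $\eta_n$-MPE of the abstract game lifts to an $\varepsilon_0$-MPE of $L_n$.*

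The game detects its own abstraction. Its states form a line and carry distinct numbers. In an abstract equilibrium, play at a class computes the variance of those numbers within the class, and checks that the state two steps ahead is represented correctly. If either test fails, a player raises an alarm.

The incentive to raise an alarm is small, but its effect on the other player is large. In any approximate ground equilibrium, the first alarm forces two states to behave unlike any state that could share their classes: the state that raised it and the state it checked. Both are then singleton classes, so the alarm had no cause. Hence there is no alarm, and without alarms all states lie in different classes.

**Theorem 2 (Softness alone does not help).** *There is an absolute constant $c_0>0$ such that, for every $\gamma\in(0,1)$ and every prime $\ell\ge5$, some two-player game $E_n$ with $n=\ell+1$ states, at most 16 actions per player and rewards in $[-2,2]$ satisfies the following.*

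*(i) Every soft abstraction with $|\mathcal Z|<n/3$ has an MPE whose lift has $\mathrm{EXP}>c_0\gamma$.*

*(ii) Some partition with two classes has an MPE whose lift is an MPE of $E_n$ with $\varepsilon_Q=0$.*

Every state of $E_n$ contains a coordination game, so an abstract equilibrium may follow a different convention at each abstract state. One player profits from predicting the convention at neighboring states. An abstraction that serves all conventions must therefore be nearly invariant under the dynamics, and expansion leaves only very coarse or very fine ones.

**Theorem 3 (A small blur always suffices).** *Let $G$ have rewards in $[0,1]$ and let $\delta\in(0,1)$. There are a partition $\psi$ with*

$$|\mathcal Z|\le(9N^2A/\delta)^{D},$$

*weights $w$, a $\delta$-blur $\phi$ of $\psi$, and an exact MPE $\hat\pi$ of $\hat G_\phi$, such that the lift of $\hat\pi$ and the profile $\hat\pi\circ\psi$ are both $7NH^2\delta$-MPE of $G$. With a further factor $(2/\delta)^D$ in the size, one can also ensure $\varepsilon_Q(\psi;\hat\pi\circ\psi)\le7NH^2\delta$.*

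So $(63N^3AH^2/\varepsilon)^D$ abstract states suffice for accuracy $\varepsilon\le1$. The blur is needed only to build the abstract game, since play can use the partition $\psi$.

The difficulty is exactness. By Theorem 1, a tiny error in the continuation values can move every abstract equilibrium far away. We use the blur to cancel the rounding error exactly at every state. To make room for the correction, we first contract the continuation values toward a point deep inside their convex hull. That point is chosen together with the equilibrium.

All proofs are in Appendix A.

## 4 THE FIXED-POINT PROBLEM CAN HAVE ONLY THE TRIVIAL SOLUTION

**Corollary 4 (The coarsest fixed point).** *At any tolerance at most $\varepsilon_0/(2H^2)$, every joint fixed point of $L_n$ has the identity partition. In particular, STRATA's D2 refinement loop with an exact solver returns all $n+1$ states, for every initial partition, split order and equilibrium selection.*

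At a fixed profile, STRATA bounds the coarsest admissible partition from below by the number of cubes of side $\varepsilon$ needed to cover the best-response values (its Appendix N). That number stays bounded as $n$ grows. The distance between this bound and the coarsest fixed point can therefore be as large as possible.

**Proposition 5 (The price of precision).** *(i) For $\delta\in(0,1)$, every game with rewards in $[0,1]$ has a partition with at most $(2A/\delta)^D$ classes and an abstract profile with the following property. For any weights, that profile and its lift are both $2(N+2)H^2\delta$-MPE of their games.*

*(ii) Let $\delta\le\eta_n/(30H^2)$. If a $\delta$-blur of a partition of $L_n$ has an MPE that lifts to an $(\varepsilon_0/2)$-MPE, then the partition is the identity.*

Part (i) is plain rounding. It shows that the solver error $\eta_n$ in Theorem 1 must be inverse-polynomial in $n$. A small partition can always *represent* a good profile, but solving its abstract game accurately may never *return* one. Part (ii) and Theorem 3 show that, with the parameters of Table 1 fixed, the worst-case size of a $\delta$-blurred abstraction is $\delta^{-\Theta(1)}$ as $\delta\to0$.

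## 5 RELATED WORK

**Uniform size bounds.** Hutter (2016) bounds the size of a single-agent abstraction independently of the environment, and Majeed & Hutter (2021) improve the bound. Abel et al. (2016) bound the loss of approximate $Q^\star$ abstractions, and Ishibashi et al. (2025) extend this to zero-sum games. Theorem 1 shows that the uniform bounds end there.

**General-sum abstraction.** Whitt (1980), Sandholm & Singh (2012) and STRATA bound the loss of a given abstraction by its distortion. Saldi et al. (2024) show that sufficiently fine quantizations work under setwise continuity of the kernel, at a resolution that depends on the game. None of these bounds the size uniformly over games. STRATA's definitions and open question are our starting point. Its Propositions 6 and 7 are the closest predecessors of Theorem 2; they concern zero-sum games and entrywise criteria. Waugh et al. (2009) show that refining an extensive-form abstraction can make its equilibria worse.

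**Nonexistence and randomization.** Levy (2013) gives a game on a continuum of states with no stationary approximate equilibrium. Our games are finite, and by Proposition 5 they even have approximate equilibria with few distinct behaviors. Jehiel & Weber (2025) cluster normal-form games into a prescribed number of analogy classes and find that equilibrium can require mixing over partitions. That is the closest conceptual precedent for the contrast between Theorems 1 and 3. Their partitions must minimize a prediction error, whereas Theorem 1 excludes all nontrivial partitions. Randomization also restores fixed points of approximate value iteration (de Farias & Van Roy, 2000).

**Tools.** Soft aggregation and interpolation between representative states go back to Singh et al. (1995) and Gordon (1995). Computing with mixed actions follows Daskalakis et al. (2009), and passing signals through continuation values follows Daskalakis et al. (2023). Studying almost invariant structures through the action on pairs appears in Kun & Thom (2019). The maximum-determinant basis in A.4 is a barycentric spanner (Awerbuch & Kleinberg, 2008).

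## 6 LIMITATIONS

Theorem 1 concerns the gap at the worst state, which is what the single-agent and zero-sum bounds and D2 control. It leaves open whether bounded partitions exist when one selected equilibrium need only have small exploitability from a given initial distribution. Weights depend on neither the action nor the player, and correlated equilibria are not covered. Theorem 3 chooses its weights, and we do not prove it for uniform ones. It is also an existence result: the lift is an approximate MPE, and finding one is PPAD-hard at small constant accuracy (Daskalakis et al., 2023). Constants are not optimized.

## A PROOFS

### A.1 Stage games and comparators

For $W:\mathcal S\to\mathbb R^N$, the stage game at $s$ is $Q^W_s(a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)W(s')$.

**Lemma 1 (One-step deviations).** *(a) Player $i$'s regret at $\pi(s)$ in $Q_s^{V^\pi}$ is at most $V_i^\star(s|\pi_{-i})-V_i^\pi(s)$.*

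*(b) Suppose that in every $Q^V_s$, player $i$'s payoff at $\pi(s)$ and her best-reply payoff are both within $\rho$ of $V_i(s)$. Then $V_i^\pi$ and $V_i^\star(\cdot|\pi_{-i})$ are within $H\rho$ of $V_i$.*

*Proof.* (a) Deviating once is a feasible policy. (b) The evaluation and best-response operators are $\gamma$-contractions. □

In both lower bounds an action is a vector of bits, and stage payoffs are affine in each player's vector. Only marginals matter, so we identify a bit with its probability of being 1. Its *advantage* $B$ is its coefficient in its player's stage payoff. A bit $x$ has *regret* $(1-x)\max(B,0)+x\max(-B,0)$. A player's regret is the sum of the regrets of her bits.

**Lemma 2 (Comparator).** *Let bits $x,x'$ of different players have advantages $y-x'$ and $x-\frac12$, where $y\le\frac45$. Let both regrets be at most $\delta\le0.01$. Then:*

*(a) $|x(y-x')|\le2\delta$ and $|x'(x-\frac12)|\le10\delta$.*

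*(b) If $y<0$, then $x\le\delta/|y|$. If $y>5\delta$, then $x\ge\frac12-2\delta/y$.*

*(c) If $y\ge\frac35$, then $|x-\frac12|\le10\delta$ and $|x'-y|\le3\delta$.*

*Proof.* Suppose $x>\frac12+10\delta$. The regret of $x'$ gives $x'>0.9$, and then $x$ has regret above $0.05$, a contradiction. So $x\le\frac12+10\delta\le0.6$, and the regret of $x$ gives $y-x'\le2.5\delta$. These are the upper bounds in (a). Both products are at least $-\delta$ by the regret bounds.

If $y<0$, then $x|y|\le x(x'-y)\le\delta$. If $y>5\delta$, then $x'\ge y/2$, and $x'(\frac12-x)\le\delta$ completes (b). If $y\ge\frac35$, then (b) gives $x\ge\frac12-4\delta\ge0.4$, so $x'-y\le2.5\delta$. This proves (c). □

### A.2 Partitions (Theorem 1)

**The game $L_n$.** The states are $0,1,\dots,n$, and a negative index means state $0$. Put

$$h=\frac1{5n},\qquad\theta=\frac{h^3}{10},\qquad p=\frac\theta{100},\qquad q=\frac1{200}.$$

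Then $\eta_n\le\gamma p\theta/200\le\theta/100$. Let $u_1=u_2=0.6$ and $u_j=0.7+j/(10n)$ for $j\ge3$. The numbers of distinct states of the same parity differ by at least $h$. Let $j^+=j+2$ if $j+2\le n$, and $j^+=j$ otherwise.

Each player chooses five bits. State $0$ is absorbing, and there each player's reward is minus the sum of her bits.

At $j\ge1$ the *owner* is player 1 if $j$ is odd and player 2 if $j$ is even. The other player is the *guest*. Call the owner's bits $(m,b,d,a^+,a^-)$ and the guest's bits $(m',b',d',c^+,c^-)$. The rewards are

$$\begin{aligned}
r_{\rm owner}&=u_j+m(u_j-m')-b\big(\tfrac{\gamma q}3+b'\big)-d\big(\tfrac{\gamma q}6+d'\big)+\gamma p\sum_\pm a^\pm\big(u_j^2-u_jm'\mp u_{j^+}-\theta\big),\\
r_{\rm guest}&=b+a^++a^-+m'(m-\tfrac12)+b'(b-\tfrac12)+d'(d-\tfrac12)-c^+-c^-.
\end{aligned}$$

The next state is $j-1$ with probability $qb$, $j-3$ with probability $qd$, $j^+$ with probability $p(1+a^+-a^-)$, and $0$ otherwise. All rewards lie in $[-5,5]$.

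**Notation.** A partition is *regular* if $\{0\}$ is a class and each other class has a single parity. The identity is regular. Fix a regular partition, weights, and an abstract profile. For $j\ge1$, define the following at the class of $j$:

- $b_j$, $d_j$ and so on are the bits played, and $\alpha_j=a_j^++a_j^-$ is the *alarm*.
- $o_j$ is the owner's value minus her value at $0$.
- $s_j$ is the guest's value minus her value at $0$. For $j\le0$ put $s_j=0$.
- $\mathbb E_j$ is the $w$-average over the members $k$ of the class.
- $\bar u_j=\mathbb E_ju_k$ and $v_j=\mathbb E_j(u_k-\bar u_j)^2$.
- $e_j=\bar u_j-u_j$ and $\Delta_j=\mathbb E_je_{k^+}$.

**Lemma 3 (What an equilibrium computes).** *In a $\delta$-MPE of the abstract game of a regular partition, with $\delta\le10^{-6}$, the following hold for every $j\ge1$.*

*(a) The pairs $(m,m')$, $(b,b')$ and $(d,d')$ satisfy the hypotheses of Lemma 2, with respective inputs*

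$$y_m=\bar u_j,\qquad y_b=\gamma q\big(\mathbb E_js_{k-1}-\tfrac13\big),\qquad y_d=\gamma q\big(\mathbb E_js_{k-3}-\tfrac16\big).$$

*(b) $|s_j-b_j-\alpha_j|\le0.07$.*

*(c) Let $\delta\le\eta_n$. If $v_j=\Delta_j=0$, then $\alpha_j\le0.02$, and $\alpha_j=0$ when $\delta=0$. If $\alpha_j<\frac12$, then $v_j+|\Delta_j|<2\theta$.*

*Proof.* Both values at $0$ lie in $[-\delta,0]$. The largest absolute value $M$ at the other classes satisfies $M\le5+\delta+(2q+2p)M$. So every value is within $6$ of the same player's value at $0$. By Lemma 1(a), every bit has regret at most $\delta$.

The owner of $k$ also owns $k^+$, and she is the guest at $k-1$ and $k-3$ when these are positive. Let $f_0$ be her value at $0$. Her stage payoff minus $f_0$ is

$$\begin{aligned}
&\bar u_j-(1-\gamma)f_0+\gamma p\,\mathbb E_jo_{k^+}+m(y_m-m')+b(y_b-b')+d(y_d-d')\\
&\qquad+\gamma p\sum_\pm a^\pm\Big(v_j+\bar u_j(\bar u_j-m')\pm\mathbb E_j[o_{k^+}-u_{k^+}]-\theta\Big).
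\end{aligned}\tag{1}$$

The guest's bits do not affect transitions, so their advantages can be read from $r_{\rm guest}$. All three inputs are at most $\frac45$. This proves (a).

For (b), the guest's three comparator terms total at most $30\delta$ in absolute value, and $c^\pm\le\delta$. Her continuation, measured against her value at $0$, contributes at most $\delta+6(2q+2p)$. The sum of these errors is below $0.07$.

For (c), note that (1) equals $o_j$ at the profile played. Each comparator term is at most $2\delta$ in absolute value, and the large bracket is at most $7$. Hence

$$|o_j-\bar u_j|\le7\delta+20p\quad\text{for all }j\ge1.$$

Substitute this bound for each $o_{k^+}$ in (1), and use $|\bar u_j-m'|\le3\delta$. The advantage of $a^\pm$ becomes

$$\gamma p\,(v_j\pm\Delta_j-\theta+\mathrm{err}),\qquad|\mathrm{err}|\le10\delta+20p\le\theta/2 .$$

If $v_j=\Delta_j=0$, both advantages are at most $-\gamma p\theta/2$, so $a^\pm\le2\delta/(\gamma p\theta)\le0.01$. If $v_j+|\Delta_j|\ge2\theta$, one advantage is at least $\gamma p\theta/2$, and that bit is at least $0.99$. □

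*Proof of Theorem 1.* Let $\hat\pi$ be an $\eta_n$-MPE of the abstract game of a weighted partition $\phi$, and suppose its lift $\pi$ is an $\varepsilon_0$-MPE. We show that $\phi$ is the identity. The two profiles play the same bits. Below, $s_j$ refers to the ground values of $\pi$, while $\bar u_j,e_j,v_j,\Delta_j$ refer to $\phi$.

*Step 1 (the partition is regular).* Apply Lemma 3 to $\pi$ with the identity partition. At $j\ge1$, the owner's first bit is within $10\varepsilon_0$ of $\frac12$, and the guest's is within $3\varepsilon_0$ of $u_j$. At $0$ both are at most $\varepsilon_0$. Since $\pi$ is constant on classes, $\phi$ is regular, and $\{1\}$ and $\{2\}$ are classes. So Lemma 3(c) applies to $\hat\pi$.

*Step 2 (signals in the ground game).* Call a bit *off* if it is at most $0.01$ and *on* if it is at least $0.49$. By Lemma 2(b), an input at most $-\gamma q/20=-250\varepsilon_0$ turns the owner's bit off, and an input at least $\gamma q/20$ turns it on. Lemma 3(a) for $\pi$ therefore gives

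$$\begin{aligned}
s_{j-1}\le\tfrac14&\Rightarrow b_j\text{ off}, &\qquad s_{j-1}\ge\tfrac25&\Rightarrow b_j\text{ on},\\
s_{j-3}\le\tfrac1{10}&\Rightarrow d_j\text{ off}, & s_{j-3}\ge\tfrac14&\Rightarrow d_j\text{ on}.
\end{aligned}\tag{2}$$

Lemma 3(b) for $\pi$ gives

$$b_j\text{ off and }\alpha_j\le0.02\ \Rightarrow\ s_j\le\tfrac1{10},\qquad b_j\text{ on or }\alpha_j\ge\tfrac12\ \Rightarrow\ s_j\ge\tfrac25.\tag{3}$$

*Step 3 (a quiet state certifies the state it checks).* Call $j$ *accurate* if $|e_j|\le h/4$. States $1$ and $2$ are accurate. Two accurate states cannot share a class, because their numbers would be within $h/2$.

Suppose $j$ is accurate and $\alpha_j<\frac12$. Then $v_j$ and $|\Delta_j|$ are below $2\theta$. Every other member $k$ of the class has $|u_k-\bar u_j|\ge3h/4$. By Chebyshev's inequality, their total weight $\kappa$ is at most $2\theta/(3h/4)^2\le2h/5$. Since every $|e_k|\le\frac15$,

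$$(1-\kappa)\,|e_{j^+}|\le|\Delta_j|+\kappa/5\le h/10 .$$

So $j^+$ is accurate. If $\alpha_j<\frac12$ for all $j$, then all states $j\ge1$ are accurate and $\phi$ is the identity.

*Step 4 (there is no first alarm).* Suppose instead that some alarm is at least $\frac12$. Let $T$ be the first state with $\alpha_T\ge\frac12$, and let $t\le T$ be the first with $\alpha_t>0.02$. We have three facts.

1. States with index at most $T+1$ lie in distinct classes, by Steps 1 and 3.
2. $b_j$ is off for $j\le t$, and $s_j\le\frac1{10}$ for $j<t$, by induction from (2) and (3).
3. $b_j$ is on for $j>T$, also by induction from (2) and (3).

By fact 1, any other member of the class of $t$ has index above $T+1$. Facts 2 and 3 rule this out, so $\{t\}$ is a class. If $\{t^+\}$ were also a class, then $v_t=\Delta_t=0$, and Lemma 3(c) would give $\alpha_t\le0.02$. Hence $t^+=t+2$, and $t+2$ shares its class with another state $k$.

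By fact 1, one of $t+2$ and $k$ exceeds $T+1$. By fact 3, $b$ is on in their common class. By fact 2, $k>t$, and parity gives $k\ge t+4$.

Since $b_{t+2}$ is on, (2) forces $s_{t+1}>\frac14$. Also (2) and (3) give $s_j\ge\frac25$ for all $j\ge t+2$. Thus $s_{k-3}\ge\frac14$ and $d_k$ is on. But $s_{t-1}\le\frac1{10}$, so $d_{t+2}$ is off. This is impossible for two states of one class.

*Step 5 (uniqueness).* Apply Lemma 3 with the identity partition and $\delta=0$. It gives $a^\pm=0$, $m=\frac12$ and $m'=u_j$, and clearly $c^\pm=0$. By induction on $j$, the inputs $y_b,y_d$ are negative, so $b_j=d_j=0$ and $s_j\le0.07$. Then $b'=d'=0$. At state $0$ all bits are $0$. Each player randomizes at most one bit, so these marginals determine the profile. □

### A.3 Soft abstractions whose equilibria all lift (Theorem 2)

Let $\mathcal S=\mathbb F_\ell\cup\{\infty\}$, on which $\mathrm{SL}_2(\mathbb F_\ell)$ acts doubly transitively. Let $g_1,g_2,g_3$ be the standard generators acting as $s+1$, $s-1$ and $-1/s$. As permutations of $\mathcal S$, they form a set closed under inverses.

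We use Selberg's theorem in the following form (Lubotzky, 1994, §§4.3–4.4). There is an absolute constant $C_0$ such that, for every prime $\ell$, every unitary representation of $\mathrm{SL}_2(\mathbb F_\ell)$ and every vector $f$,

$$\|f-\Pi f\|^2\le C_0\max_k\|g_kf-f\|^2,\tag{4}$$

where $\Pi$ is the projection onto the invariant vectors.

**The game $E_n$.** Fix a coloring $\chi:\mathcal S\to\{0,1\}$ with $n/2$ states of each color, and now let $q=1/100$. Player 1 has bits $(x,c)$ and player 2 has bits $(x',y_1,y_2,y_3)$. The rewards are

$$r_1=x(x'-\tfrac13)+c\,(2\chi(s)-1),\qquad r_2=x'(x-\tfrac13)-\tfrac{\gamma q}3(y_1+y_2+y_3).$$

Each $k\in\{1,2,3\}$ is drawn with probability $q$. The state then moves to $g_ks$ if $y_k=1$ and stays at $s$ otherwise. With the remaining probability $1-3q$, the next state is uniform. The advantage of $y_k$ is $\gamma q\,(V_2(g_ks)-V_2(s)-\frac13)$.

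*Proof of (ii).* Partition by color, and play $c=\chi$ with all other bits $0$. Then $V_2=0$ and every bit has zero regret, in the abstract game and in $E_n$. Player 2's best-response action values do not depend on the state, and player 1's depend only on its color. □

*Proof of (i).* Choose $c_0$ with $5000c_0(1+8C_0)\le\frac16$. Suppose that every MPE of a soft abstraction lifts with $\mathrm{EXP}\le c_0\gamma$. We show that $|\mathcal Z|\ge n/3$.

*Step 1 (random conventions).* For $\sigma\in\{0,1\}^{\mathcal Z}$, freeze $x=x'=\sigma(z)$ at each $z$ and take an MPE of the remaining abstract game. The frozen bits do not affect transitions and have advantage $\sigma(z)-\frac13$. So the result is an MPE of $\hat G_\phi$. Its lift plays $x=x'=\xi(s):=\sum_z\phi(z|s)\sigma(z)$.

Draw $\sigma$ uniformly, and let $R(s)$ be the expected sum of the lift's bit regrets at $s$. By Lemma 1(a), the average of $R$ is at most $c_0\gamma$. Call $s$ *calm* if $R(s)\le\gamma/5000$. The fraction $\beta$ of states that are not calm is at most $5000c_0$.

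*Step 2 (calm states have nearly deterministic labels).* When $\xi\ge\frac12$, the regret of $x$ is $(1-\xi)(\xi-\frac13)\ge\xi(1-\xi)/6$. Since $\xi$ and $1-\xi$ have the same law,

$$R(s)\ge\tfrac1{12}\,\mathbb E\,\xi(1-\xi)=\tfrac1{48}\Big(1-\sum_z\phi(z|s)^2\Big)\ge\tfrac1{48}\Big(1-\max_z\phi(z|s)\Big).$$

For every $s$, let $\psi(s)$ be a most likely label. At a calm state it has probability at least $0.99$. So at two calm states with the same label, each lifted bit differs by at most $0.02$. Such states have the same color, since otherwise their regrets for $c$ would sum to at least $0.98$.

*Step 3 (labels determine the labels of neighbors).* We claim that if $s,s',g_ks,g_ks'$ are calm and $\psi(s)=\psi(s')$, then $\psi(g_ks)=\psi(g_ks')$.

The span $M$ of $V_2$ satisfies $M\le0.7+q+3qM$, so $M\le1$. By the Bellman equation, differences of $V_2$ between states agree with differences of $\xi(\xi-\frac13)$ up to $q+3qM\le0.04$. At a calm state, $\xi(\xi-\frac13)$ is within $0.02$ of $\frac23\sigma(\psi(s))$. Hence, when $\sigma(\psi(s))=0$, the advantage of $y_k$ at $s$ is at least $\gamma q/4$ if $\sigma(\psi(g_ks))=1$, and at most $-\gamma q/4$ otherwise. The same holds at $s'$.

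Suppose $\psi(g_ks)\ne\psi(g_ks')$. With probability $\frac14$, $\sigma$ vanishes at $\psi(s)$ and differs at these two labels. This is true even if one of them equals $\psi(s)$. On that event the two advantages have opposite signs, while the two bits differ by at most $0.02$. Therefore

$$R(s)+R(s')\ge\tfrac14\cdot0.98\cdot\tfrac{\gamma q}4>\tfrac{2\gamma}{5000},$$

which contradicts calmness.

*Step 4 (expansion).* Define $f(s,s')=|C|^{-1/2}$ if $s$ and $s'$ lie in the same class $C$ of $\psi$, and $f(s,s')=0$ otherwise. Then $\|f\|^2=n$ in $\ell^2(\mathcal S\times\mathcal S)$, on which the group acts diagonally.

Fix $k$, and let $X$ be the set of $s$ such that $s$ and $g_ks$ are calm. Then $|X|\ge(1-2\beta)n$. By Step 3, $g_k$ maps each nonempty $C\cap X$ into one class $C'$. By Step 3 for $g_k^{-1}$, the map $C\mapsto C'$ is injective. Two applications of Cauchy–Schwarz give

$$\langle f,g_kf\rangle\ge\sum_C\frac{|C\cap X|^2}{\sqrt{|C||C'|}}\ge\frac{|X|^2}{\sum_C\sqrt{|C||C'|}}\ge\frac{|X|^2}n\ge(1-4\beta)n .$$

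So $\|g_kf-f\|^2\le8\beta n$, and (4) yields $\|\Pi f\|^2\ge(1-8C_0\beta)n$.

By double transitivity, the invariant functions are spanned by the indicators of the diagonal and of its complement. Thus

$$\|\Pi f\|^2=\frac{\big(\sum_C\sqrt{|C|}\big)^2}{n}+\frac{\big(\sum_C\sqrt{|C|}\,(|C|-1)\big)^2}{n(n-1)}\le|\mathcal Z|+\max_C|C| .$$

The calm members of a class have one color, so $\max_C|C|\le(\frac12+\beta)n$. Hence $|\mathcal Z|\ge\big(\frac12-(1+8C_0)\beta\big)n\ge n/3$. □

### A.4 Blurred partitions (Theorem 3)

*Proof.* Put $L=2(N+1)$.

*Step 1 (deep points).* For $V:\mathcal S\to[0,H]^N$, let $K(V)$ be the convex hull of its values, and define

$$\mathrm{Deep}(V)=\big\{o:\ o+(V(s)-V(t))/L\in K(V)\text{ for all }s,t\big\}.$$

This is a convex subset of $K(V)$, and the correspondence has a closed graph.

It is also nonempty. Let $k=\dim K(V)\le N$, and choose a $k$-simplex of largest volume with vertices among the $V(s)$. By Cramer's rule, every $V(s)$ has barycentric coordinates in $[-1,1]$. If $o$ is the barycenter, the coordinates of $o+(V(s)-V(t))/L$ are at least $\frac1{k+1}-\frac2L\ge0$.

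*Step 2 (an equilibrium with contracted continuations).* Consider triples $(V,x,o)$, where $x$ is a ground profile and $o\in[0,H]^N$. They form a compact convex set. Put

$$W(s)=(1-\delta)V(s)+\delta o .$$

The entries of $Q^W_s$ lie in $[0,H]$. Map $(V,x,o)$ to the set of $(V',x',o')$ such that $V'(s)=Q^W_s(x(s))$, each $x'_i(s)$ is a best reply to $x_{-i}(s)$ in $Q_s^W$, and $o'\in\mathrm{Deep}(V)$. The images are nonempty and convex, and the graph is closed.

Kakutani's theorem gives a fixed point, which we keep from now on. At it, $x(s)$ is a Nash equilibrium of $Q^W_s$ with payoff $V(s)$, and $o\in\mathrm{Deep}(V)$.

*Step 3 (anchors).* Among the differences $V(s)-V(t)$, choose a basis $b_1,\dots,b_k$ of their span with the largest absolute determinant. Every difference then has coordinates in $[-1,1]$.

The points $o\pm b_j/L$ lie in $K(V)$. By Carathéodory's theorem, each is a convex combination of the values of at most $N+1$ states. Call these states *anchors*; if $k=0$, take any one state. There are at most $NL$ anchors. The convex hull of their values contains

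$$o+\sum_jt_jb_j\qquad\text{whenever all }|t_j|\le\frac1{NL}.\tag{5}$$

*Step 4 (the partition).* Divide $\mathcal S$ into cells with two properties. Within a cell, each $x_i(s)$ varies by at most $\delta$ in total variation. Within a cell, differences of $V$ have coordinates at most $\delta/(NL)$ in absolute value.

For the first, use a grid of mesh $\delta/A$ on all but one of each player's action probabilities. For the second, note that each coordinate of $V(s)-V(s_0)$, for a fixed $s_0$, ranges over an interval of length at most $1$. The number of cells is at most

$$\lceil A/\delta\rceil^{D-N}\lceil NL/\delta\rceil^N\le(5N^2A/\delta)^D.$$

Let $\mathcal Z\subseteq\mathcal S$ consist of the anchors and one representative of each nonempty cell. Since $NL\le4N^2$, its size is at most $(9N^2A/\delta)^D$. Put $\psi(z)=z$ on $\mathcal Z$, and let $\psi$ send every other state to the representative of its cell. Let $w(\cdot|z)$ be the point mass at $z$.

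*Step 5 (the blur cancels the rounding error).* By (5), each $s$ has a distribution $\mu_s$ on the anchors with

$$\sum_z\mu_s(z)V(z)=o+\frac{1-\delta}{\delta}\big(V(s)-V(\psi(s))\big).$$

Define $\phi(\cdot|s)=(1-\delta)\mathbf 1_{\psi(s)}+\delta\mu_s$. Then

$$\sum_z\phi(z|s)V(z)=W(s)\quad\text{for every }s .$$

So the stage game of $\hat G_\phi$ at $z$, with continuation $V|_{\mathcal Z}$, is exactly $Q_z^W$. By Step 2 and Lemma 1(b) with $\rho=0$, the profile $\hat\pi=x|_{\mathcal Z}$ is an MPE of $\hat G_\phi$.

*Step 6 (the lift).* Let $\pi$ be either the lift of $\hat\pi$ or $\hat\pi\circ\psi$. Each $\pi_i(s)$ is within $2\delta$ of $x_i(s)$ in total variation, and $Q^V_s$ is within $\delta H$ of $Q^W_s$. So Lemma 1(b) applies to $V$ with $\rho=(2N+1)\delta H$. Hence $\pi$ is a $2H\rho$-MPE, and $2H\rho\le6NH^2\delta$.

For the last claim, refine the cells in Step 4 so that each of the $D$ numbers $Q^W_{s,i}(a_i,x_{-i}(s))$ varies by at most $\delta H$ within a cell. This costs a factor $\lceil1/\delta\rceil^D$. Each $Q_i^\star(s,a_i|\pi_{-i})$ is within $\rho+\gamma H\rho=H\rho$ of the corresponding number. So $\varepsilon_Q\le2H\rho+\delta H\le7NH^2\delta$. □

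### A.5 Fixed points and precision (Corollary 4 and Proposition 5)

*Proof of Corollary 4.* Theorem 2 of STRATA states that, for any partition and weights, an exact abstract MPE lifts to a $2H^2\varepsilon_Q$-MPE. At the given tolerance this is an $\varepsilon_0$-MPE, so Theorem 1 applies. The refinement loop stops only at a joint fixed point. □

*Proof of Proposition 5.* (i) Take an MPE $x$ with values $V$. Grid the states so that, within a class, each $x_i$ varies by at most $\delta$ in total variation and each $V_i$ by at most $\delta H$. This needs at most $\lceil A/\delta\rceil^{D-N}\lceil1/\delta\rceil^N$ classes. Give each class the play $\hat\pi$ and the value $\hat V$ of one of its members.

In every ground stage game with continuation $\hat V\circ\phi$, the lift's payoff and the best-reply payoff are within $(N+2)\delta H$ of $\hat V\circ\phi$. The abstract stage payoff is the $w$-average of the ground payoffs. The abstract best-reply payoff lies between that average and the average of the ground best-reply payoffs. Lemma 1(b) therefore applies in both games.

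(ii) Let $\phi$ be a $\delta$-blur of $\psi$, and let $\hat\pi$ be the given MPE of $\hat G_\phi$. Values and stage payoffs lie in an interval of length $10H$. The games $\hat G_\phi$ and $\hat G_\psi$ have the same rewards, and their kernels differ by at most $\delta$ in total variation. By Lemma 1(b), $\hat\pi$ is a $20H^2\delta$-MPE of $\hat G_\psi$, hence an $\eta_n$-MPE.

The two lifts differ by at most $\delta$ in total variation for each player. By contraction, their values differ by at most $20H^2\delta$ and their best-response values by at most $10H^2\delta$. Since $30H^2\delta\le\eta_n\le\varepsilon_0/2$, the profile $\hat\pi\circ\psi$ is an $\varepsilon_0$-MPE. By Theorem 1, $\psi$ is the identity. □
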